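\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Matrix Decompositions without a Target Rank or Pivoting\\
using Harmonically Sparse Random Matrices}
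\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense Gaussian matrix can be cut after any number of columns and remain a good test matrix. It therefore supports low rank approximation without a target rank, and Gaussian elimination without pivoting. We show that both properties survive when column $j$ keeps only a fraction of about $(\ln j)/j$ of its entries. Outside one event of small probability, every initial segment of this matrix obeys the Gaussian error bound for the randomized SVD, up to a factor arbitrarily close to one. Multiplying any invertible $n\times n$ matrix by it takes $\OO(n^2\log^2n)$ operations and limits the growth in elimination without pivoting to $\OO(n^2)$. Multiplying on both sides makes the elimination reveal all ranks at once. The first $k$ columns have $(\frac12+o(1))\ln^2k$ nonzero entries per row. We prove that this is optimal, including the constant $\frac12$, among all random matrices whose failure probability tends to zero.
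\end{abstract}

\section{Introduction}

Multiplication by a random matrix puts an arbitrary input in general position, and two classical algorithms depend on this. The first is the randomized singular value decomposition (SVD). Let $A\in\R^{m\times n}$, let $\Omega$ be a random matrix with $n$ rows, and let $\Omega_k$ consist of its first $k$ columns. The algorithm computes an orthonormal basis $Q_k$ for the range of $A\Omega_k$ and decomposes $Q_kQ_k^TA$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$ and $\Delta_{r+1}=(\sum_{i>r}\sigma_i^2)^{1/2}$. For Gaussian $\Omega$, Halko, Martinsson and Tropp \cite{HMT} proved that
\begin{equation}\label{eq:HMT}
\E\|A-Q_kQ_k^TA\|_F^2\le\Big(1+\frac{r}{k-r-1}\Big)\Delta_{r+1}^2,\qquad r\le k-2 .
\end{equation}
No distribution has a better constant for matrices of unbounded size \cite{EW}. The second algorithm is Gaussian elimination without pivoting. It can break down on a square matrix $A$, but it is safe on $A\Omega_n$ when $\Omega$ is Gaussian \cite{PQY}; see also \cite{DGR}.

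In both cases it matters that all the initial segments $\Omega_k$ of one matrix are good. In the SVD, this lets us add columns until the error is acceptable. In elimination it is indispensable, because step $k$ involves exactly $k$ columns and leaves no room for oversampling. The price is density. Forming $A\Omega_k$ takes $k\nnz(A)$ operations, where $\nnz$ counts nonzero entries, and forming $A\Omega_n$ costs more than the elimination itself.

Aizenbud and Averbuch \cite{AA} built SVD and LU algorithms from i.i.d.\ sub-Gaussian matrices whose entries are nonzero with probability $p$. They call a distribution \emph{metric conserving} if the range of $A\Omega_k$ approximates that of $A$ for every $A$, and their analysis asks for $k$ of order $\log(1/p)(r+p^{-3})$. They also point out, without pursuing it, that independent columns allow $k$ to be increased during the computation. A fixed density serves this purpose poorly: it is too low for small $k$ and wasteful for large $k$. This leads to the question of how sparse a matrix can be if all its initial segments are to be as good as Gaussian ones.

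We answer this question. Take independent sparse-Gaussian columns, where column $j$ has density
\begin{equation}\label{eq:density}
p_j=\min\{1,\lambda_j/j\},\qquad \lambda_j=\ln j+11\ln\ln(j+2)+b .
\end{equation}
We call the result a \emph{harmonic matrix}. The parameter $b$ controls the failure probability, and the densities involve neither the dimensions nor a rank. The expected number of nonzero entries in a row of $\Omega_k$ is
\begin{equation}\label{eq:count}
\sum_{j\le k}p_j\le\tfrac12\ln^2k+\OO\big((b+\ln\ln k)\ln k\big),\qquad k\ge3 .
\end{equation}
For each input, we exclude one event of probability $\OO(e^{-b/2})$, which is the same for all $k$. Then \eqref{eq:HMT} holds for all $k$ and $r$, up to a factor $1+\OO(1/b)$ (Theorem \ref{thm:svd}). For invertible $A$, with a further failure probability $\delta$, elimination without pivoting on $A\Omega_n$ has growth $\OO(n^2/\delta)$, whatever the condition number of $A$ (Theorem \ref{thm:growth}). With a harmonic matrix on each side, elimination without pivoting reveals all ranks, and it may be stopped at any step (Theorem \ref{thm:lu}).

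We also prove a converse. Any random matrix that has one of these properties up to width $k$, with failure probability $\delta$, has on average at least
\[
\tfrac{1-\delta}{2}\ln^2k-5\ln k\,\ln\ln k
\]
nonzero entries per row when $k$ is large (Theorem \ref{thm:lower}). No independence is assumed in this bound.

Three lines of earlier work are related to these results.
\begin{enumerate}
\item Sparse embeddings for one target rank $r$ are well understood. After \cite{CW,NN,Cohen}, the width $k=(1+\theta)r$ was reached with polylogarithmic sparsity for fixed $\theta>0$ \cite{CDDR}. With $k=\OO(r)$, logarithmic sparsity suffices for a lower singular value bound \cite{Tropp,CEMT} and for a two-sided bound \cite{Heidary}. Sparsity below this level is studied in \cite{HRT,Beretta}. These results use oversampling proportional to $r$, so they do not control the steps of an elimination. Results on square sparse matrices, such as \cite{BR,CL}, correspond to a coordinate subspace and a single size.
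\item Fast substitutes for pivoting go back to Parker's random butterfly matrices \cite{Parker}. They give nonzero pivots almost surely and work well in practice \cite{BDHT}. Their growth factors have been analyzed for special inputs \cite{PT}. Some other well-tested structured multipliers are numerically unsafe on particular inputs \cite{PZ}. We know of no earlier multiplier that can be applied in $n^2\operatorname{polylog}n$ operations and is proved to give polynomial growth for every invertible input.
\item Densities of order $(\log n)/j$ appear in Wiedemann's preconditioners over finite fields \cite{Wiedemann,CEKSTV}. The shape of \eqref{eq:density}, and the idea of leaving the last few dimensions to the densest columns, come from this work. Its aim is exact linear independence, and it gives no bounds on singular values.
\end{enumerate}

Our proof exposes the columns in reverse order and follows a potential that changes by a ratio of two quadratic forms at each step. Following a potential through rank one updates is the method of \cite{BSS,SV}. For the SVD, our potential is the expected error of volume sampling \cite{DRVW,GS}. The lower bound rests on a concentration inequality of Alon et al.\ \cite{Alon}.

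Section \ref{sec:prelim} collects the algebraic and probabilistic tools. Section \ref{sec:metric} proves that all the initial segments of a harmonic matrix are metric conserving. Section \ref{sec:decomp} treats the SVD and the LU decomposition, and Section \ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

All matrices are real, $\|\cdot\|$ is the spectral norm, and $\be_i$ is the $i$th coordinate vector. The letter $C$ denotes absolute constants that may change from line to line. For a subspace $W$ and a vector $x$, we write $W+x$ for their span.

\subsection{Residual Matrices and Volume Sampling}

Let $N=A^TA$ and let $W\subset\R^n$ be a subspace. Let $P_{AW}$ be the orthogonal projector onto $AW$, and define
\[
N/W=A^T(I-P_{AW})A .
\]
If the columns of $X$ span $W$, this equals $N-NX(X^TNX)^\dagger X^TN$, and we also write $N/X$. We have $(N/W)/x=N/(W+x)$ and $\rank(N/W)\ge\rank N-\dim W$. The error of the randomized SVD is $\|A-Q_kQ_k^TA\|_F^2=\tr(N/\Omega_k)$.

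Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $N$. Put $\nu_S=\prod_{i\in S}\nu_i$ and $e_d(N)=\sum_{|S|=d}\nu_S$. For $0\le d\le\rank N$, draw a set $S$ of size $d$ with probability $\nu_S/e_d(N)$, and let $\pi_i=\P(i\in S)$ and $\pi_{il}=\P(i,l\in S)$. Let $\KK_d(N)$ be the matrix with the eigenvectors of $N$ and the eigenvalues $\pi_i$. Then $0\preceq\KK_d(N)\preceq I$ and $\tr\KK_d(N)=d$. Define
\[
\Theta_d(N)=(d+1)\frac{e_{d+1}(N)}{e_d(N)},
\]
and $\Theta_d(N)=0$ for $d>\rank N$. This is the mean squared error of volume sampling with $d$ columns \cite{DRVW}. A set of size $d+1$ contains at least $d+1-r$ indices larger than $r$. Hence, as in \cite{GS},
\begin{equation}\label{eq:GS}
\Theta_d(N)\le\frac{d+1}{d+1-r}\sum_{i>r}\nu_i,\qquad 0\le r\le d .
\end{equation}

\begin{lemma}\label{lem:volume}
Let $1\le d\le\rank N$, and write $x,y\in\R^n$ in an orthonormal eigenbasis of $N$.
\begin{enumerate}
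\item[(a)] $x^T\KK_d(N)x\cdot y^T\KK_{d-1}(N/x)y=\sum_{i<l}\pi_{il}(x_iy_l-x_ly_i)^2$.
\item[(b)] $\KK_{d-1}(N/x)\preceq\KK_d(N)$.
\item[(c)] If $d<\rank N$, then $D=\KK_{d+1}(N)-\KK_d(N)$ is positive semidefinite with trace $1$. If also $Nx\ne0$, then
\[
\Theta_{d-1}(N/x)=\Theta_d(N)\,\frac{d}{d+1}\Big(1+\frac{x^TDx}{x^T\KK_d(N)x}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have $a$ columns, and let $X_J$ denote its rows indexed by $J$. Evaluate the determinant of $\left(\begin{smallmatrix}X^TNX&X^TN\\ zNX&I+zN\end{smallmatrix}\right)$ through each of its two Schur complements. This gives
\[
\det(X^TNX)\det(I+zN/X)=\det(I+zN)\det\big(X^TN(I+zN)^{-1}X\big),
\]
where both sides vanish if $X^TNX$ is singular. Expand the right side by the Cauchy--Binet formula and compare the coefficients of $z^{d-a}$:
\begin{equation}\label{eq:CB}
\det(X^TNX)\,e_{d-a}(N/X)=e_d(N)\sum_{|J|=a}\P(J\subset S)\det(X_J)^2 .
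\end{equation}
For $a=1$ this reads
\begin{equation}\label{eq:CB1}
x^TNx\cdot e_{d-1}(N/x)=e_d(N)\,x^T\KK_d(N)x .
\end{equation}
For $d\ge2$, apply \eqref{eq:CB1} to $(N,x)$ and to $(N/x,y)$, and use \eqref{eq:CB} with $X=[x,y]$. This gives (a). For $d=1$ both sides of (a) vanish.

The elementary symmetric polynomials $f_j$ of nonnegative numbers satisfy Newton's inequality $f_{d-2}f_d\le f_{d-1}^2$. For the eigenvalues other than $\nu_i,\nu_l$, it gives $\pi_{il}\le\pi_i\pi_l$. By Lagrange's identity, the right side of (a) is therefore at most $x^T\KK_d(N)x\cdot y^T\KK_d(N)y$. This proves (b) when $Nx\ne0$, since then $x^T\KK_d(N)x>0$. For the eigenvalues other than $\nu_i$, Newton's inequality shows that $\pi_i$ is nondecreasing in $d$. This proves (b) when $Nx=0$, and it shows that $D\succeq0$. The formula in (c) is the quotient of \eqref{eq:CB1} for $d+1$ and for $d$.
\end{proof}

\subsection{Kernel Families}

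The next definition lets us treat matrices and chains of subspaces together. The matrix $K_d(W)$ describes the $d$ dimensions that remain to be captured after the test vectors in $W$ have been used.

\begin{definition}\label{def:kernel}
A \emph{kernel family of order $\rho$} on $\R^n$ assigns, measurably, a symmetric matrix $K_d(W)$ to each subspace $W$ and each integer $d\ge0$ with $d+\dim W\le\rho$. It satisfies the following conditions, where $d\ge1$ in the last two.
\begin{enumerate}
\item[(K1)] $0\preceq K_d(W)\preceq I$ and $\tr K_d(W)=d$.
\item[(K2)] $K_{d-1}(W+x)\preceq K_d(W)$ for all $x\in\R^n$, including $x=0$.
\item[(K3)] The product $x^TK_d(W)x\cdot y^TK_{d-1}(W+x)y$ is symmetric in $x$ and $y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:families}
The following are kernel families of order $\rho$.
\begin{enumerate}
\item[(a)] $K_d(W)=\KK_d(N/W)$, where $N\succeq0$ has rank $\rho$.
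\item[(b)] $K_d(W)$ is the orthogonal projector onto the $d$-dimensional member of the chain $\range(V_i)\cap W^\perp$, $0\le i\le\rho$. Here $V\in\R^{n\times\rho}$ has orthonormal columns and $V_i$ consists of the first $i$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{lem:volume}. In (b), the dimensions along the chain increase by $0$ or $1$ and reach at least $\rho-\dim W$, so the member exists. Let $P=K_d(W)$. If $Px\ne0$, then $K_{d-1}(W+x)=P-Pxx^TP/x^TPx$. If $Px=0$, then $K_{d-1}(W+x)=K_{d-1}(W)$. In both cases (K2) holds, and the product in (K3) equals $\|Px\|^2\|Py\|^2-\langle Px,Py\rangle^2$.
\end{proof}

\subsection{Gaussian and Sparse-Gaussian Vectors}

\begin{definition}\label{def:harmonic}
A \emph{sparse-Gaussian vector of density $p$} has the entries $\chi_ig_i/\sqrt p$, where the $\chi_i$ are Bernoulli variables with mean $p$, the $g_i$ are standard Gaussian, and all are independent. A \emph{harmonic matrix} is an infinite sequence $\Omega=[\omega_1,\omega_2,\dots]$ of independent sparse-Gaussian columns with the densities \eqref{eq:density}.
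\end{definition}

We assume throughout that $b$ exceeds a sufficiently large absolute constant. Then $\lambda_j/j$ is decreasing. We denote by $s$ the number of dense columns, so that $s\ge b-1$, $p_j=1$ for $j\le s$, and $p_j=\lambda_j/j$ for $j>s$.

A \emph{normalized form} is a function $v(x)=\alpha+x^TDx$ with $\alpha\ge0$, $D\succeq0$ and $\alpha+\tr D=1$. It has mean $1$ at a sparse-Gaussian vector. We use three standard facts \cite{BLM,HMT}.
\begin{enumerate}
\item (Chernoff) Let $\xi$ be a sum of independent variables with values in $[0,\theta]$, where $\theta\le1$, and let $\mu=\E\xi$. Then $\P(\xi\le x)\le e^{-\mu}(e\mu/x)^x$ for $0<x\le\mu$, and $\P(\xi\le\mu/2)\le e^{-\mu/(8\theta)}$.
\item (Harris) A nondecreasing and a nonincreasing function of the same independent variables have nonpositive covariance.
\item An $h\times k$ standard Gaussian matrix $G$ with $h\le k-2$ satisfies $\E\|G^\dagger\|_F^2=h/(k-h-1)$.
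\end{enumerate}

\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector, $u=g^TBg$ and $v=\alpha+g^TDg$, where $B,D\succeq0$ and $\alpha\ge0$. Let $\tau=\tr B>0$ and $\beta\ge\|B\|$.
\begin{enumerate}
\item[(a)] If $\tau>2\beta$, then $\E(v/u)\le\E v\cdot\E u^{-1}$ and $\E u^{-1}\le1/(\tau-2\beta)$.
\item[(b)] If $\tau\ge8\beta$, then $\E u^{-1}\le1/\tau+6\tr(B^2)/\tau^3$.
\item[(c)] If $\beta=1$ and $\E v=1$, then $\P(v>tu)\le2(1+t/2)^{-\tau/2}$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By concavity of the logarithm,
\[
\phi(t):=\E e^{-tu}=\det(I+2tB)^{-1/2}\le(1+2\beta t)^{-\tau/(2\beta)} .
\]
Also $\E\,ve^{-tu}=\phi(t)\big(\alpha+\tr D(I+2tB)^{-1}\big)\le\phi(t)\E v$. Integration over $t>0$ gives (a).

For (b), we have
\[
\E u^{-2}=\int_0^\infty t\phi(t)\,dt\le\frac1{(\tau-2\beta)(\tau-4\beta)}\le\frac3{\tau^2}.
\]
Moreover $-\phi'(t)=\phi(t)\tr B(I+2tB)^{-1}\ge\phi(t)(\tau-2t\tr B^2)$. Integration gives $1\ge\tau\E u^{-1}-2\tr(B^2)\E u^{-2}$, and (b) follows.

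For (c), use $\P(v>tu)\le\E e^{(v-tu)/4}=e^{\alpha/4}\det(I-D/2+tB/2)^{-1/2}$. Since $0\prec I-D/2\preceq I$, this determinant is at least $\det(I-D/2)\det(I+tB/2)\ge\frac12(1+t/2)^\tau$.
\end{proof}

\section{Metric conservation of harmonic matrices}\label{sec:metric}

To analyze $\Omega_k$, we expose its columns in the order $\omega_k,\omega_{k-1},\dots,\omega_1$. When $\omega_j$ is exposed, $j$ dimensions remain, and a density slightly above $(\ln j)/j$ is enough to detect them. Two difficulties have to be overcome. The small losses caused by sparsity must have a bounded sum, and every column must succeed for all values of $k$ together. Both are resolved by showing that the remaining dimensions spread over the coordinates as the exposure proceeds.

Lemma \ref{lem:one} describes the effect of one column. Theorem \ref{thm:main} combines the columns for an arbitrary kernel family, and Theorem \ref{thm:flag} specializes it to subspaces. The results are used as follows:
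\[
\text{L \ref{lem:gauss}}\to\text{L \ref{lem:one}}\to\text{T \ref{thm:main}}\to
\begin{cases}
\text{T \ref{thm:svd}}\quad(\text{with L \ref{lem:volume} and L \ref{lem:dense}}),\\
\text{T \ref{thm:flag}}\to\text{T \ref{thm:growth} and T \ref{thm:lu}}.
\end{cases}
\]

We say that a sparse-Gaussian vector \emph{meets} a matrix $K$ if $\sum_i\chi_iK_{ii}\ge8$.

\begin{lemma}[One sparse column]\label{lem:one}
Let $\omega$ be sparse-Gaussian with density $p$. Let $0\preceq K\preceq I$ have trace $d$ and diagonal entries at most $\theta\le1$. Assume that $\mu=pd\ge16$, and put $u=\omega^TK\omega$.
\begin{enumerate}
\item[(a)] The probability that $\omega$ does not meet $K$ is at most $\min\{\mu^8e^{-\mu},e^{-\mu/(8\theta)}\}$.
\item[(b)] If $\omega$ meets $K$, then $u>0$ almost surely. For every normalized form $v$,
\[
\E\Big[\frac{v(\omega)}{u}\,\one\{\omega\text{ meets }K\}\Big]\le\frac1d+\frac Cd\Big(\frac1d+\frac\theta\mu\Big).
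\]
\item[(c)] Let $v=\omega^TD\omega$, where $0\preceq D\preceq K$ and $\tr D=1$. With the convention $0/0=0$,
\[
\E(1-v/u)^q\le1-\frac q{2d},\qquad 1\le q\le\mu/6 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound for $\sum_i\chi_iK_{ii}$, which has mean $\mu$.

For (b), write $\omega=\Gamma^{1/2}g$ with $\Gamma=\diag(\chi_i/p)$, and let $\E_g$ denote expectation given $\chi$. Then $u=g^TBg$ with $B=\Gamma^{1/2}K\Gamma^{1/2}$ and $\|B\|\le1/p$. The vector $\omega$ meets $K$ exactly when $\tau:=\tr B\ge8/p$. Define
\[
h(\chi)=\min\{p,\E_gu^{-1}\}.
\]
The matrix $B$ has the same eigenvalues as $K^{1/2}\Gamma K^{1/2}$, so $h$ is nonincreasing in $\chi$. The function $\E_gv(\omega)$ is nondecreasing in $\chi$ and has mean $1$. If $\omega$ meets $K$, Lemma \ref{lem:gauss}(a) gives $\E_gu^{-1}\le p/6$, and hence $\E_g(v(\omega)/u)\le h\,\E_gv(\omega)$. By Harris' inequality, the expectation in (b) is at most $\E h$.

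If $\tau\ge d/2$, then $\tau\ge8/p$, and Lemma \ref{lem:gauss}(b) applies. Together with the identity $\frac1\tau=\frac{2d-\tau}{d^2}+\frac{(\tau-d)^2}{d^2\tau}$, it shows that for every $\chi$,
\[
h\le\frac{2d-\tau}{d^2}+\frac{2(\tau-d)^2+48\tr B^2}{d^3}+p\,\one\{\tau<d/2\}.
\]
Now $\E\tau=d$, and
\[
\operatorname{Var}\tau\le\frac1p\sum_iK_{ii}^2\le\frac{\theta d^2}{\mu},\qquad
\E\tr B^2\le\tr K^2+\frac1p\sum_iK_{ii}^2\le d+\frac{\theta d^2}{\mu}.
\]
Finally, $p\,\P(\tau<d/2)\le(\mu/d)e^{-\mu/(8\theta)}\le128\,\theta/(d\mu)$. This proves (b).

For (c), note that $0\le v\le u$ and $(1-x)^q\le1/(1+qx)$ on $[0,1]$. By the Cauchy--Schwarz inequality and $\E v=1$,
\[
1-\E(1-v/u)^q\ge q\,\E\frac{v}{u+qv}\ge\frac{q}{\E\,v(u+qv)} .
\]
The entries of $\omega$ have fourth moment $3/p$. Therefore
\[
\E\,uv=d+2\tr DK+\Big(\frac3p-3\Big)\sum_iD_{ii}K_{ii}\le d+\frac3p ,
\]
and in the same way $\E v^2\le3/p$. Thus $\E\,v(u+qv)\le d+6q/p\le2d$.
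\end{proof}

Let $W_{j,k}$ be the span of $\omega_{j+1},\dots,\omega_k$.

\begin{theorem}[All initial segments]\label{thm:main}
Fix a kernel family of order $\rho$, and let $\Omega$ be harmonic. There are events $\EE_1,\dots,\EE_\rho$, with $\EE_k$ determined by the columns $\omega_j$, $s<j\le k$, such that
\begin{equation}\label{eq:event}
\P(\EE_1\cap\dots\cap\EE_\rho)\ge1-e^{-b/2}
\end{equation}
and the following holds. Fix $k\le\rho$ and $a\in\{0,2\}$. For $a<j\le k$, let $v_j$ be a normalized form whose coefficients are functions of $\omega_{j+1},\dots,\omega_k$, and put
\[
Z_j=1+\frac{v_j(\omega_j)}{\omega_j^TK_{j-a}(W_{j,k})\,\omega_j}.
\]
On $\EE_k$ the denominators are almost surely positive, and
\begin{equation}\label{eq:mean}
\E\Big[\one_{\EE_k}\prod_{s<j\le k}\frac{j-a}{j-a+1}Z_j\Big]\le1+\frac Cb .
\end{equation}
If $a=0$, then also
\begin{equation}\label{eq:tail}
\P\Big(\EE_k\cap\Big\{\prod_{j=1}^kZ_j>t^2(k+1)\Big\}\Big)\le\frac Ct,\qquad t>0 .
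\end{equation}
\end{theorem}

\begin{proof}
Let $C_0=2e^{48}$ and
\[
\theta_{j,k}=\min\Big\{1,\ C_0\big(\max\{j,\sqrt k\}/k\big)^{1/2}\Big\}.
\]
For $s<j\le k\le\rho$, let $\EE_{j,k}$ be the event that
\begin{enumerate}
\item[(i)] the diagonal entries of $K_j(W_{j,k})$ are at most $\theta_{j,k}$, and
\item[(ii)] $\omega_j$ meets $K_{j-2}(W_{j,k})$.
\end{enumerate}
By (K2), on this event both properties hold for both matrices. Put $\EE_k=\bigcap_{s<j\le k}\EE_{j,k}$, and write $\ell=\ell(k)=b+\ln k$. Steps 1 and 2 bound the probabilities that (i) and (ii) fail. Step 3 estimates the products.

\begin{description}
\item[Step 1:] Fix $k$ and let $q=\ell/12\ge1$. Define $\Phi_j=\sum_i(K_j(W_{j,k})_{ii})^q$, so that $\Phi_k\le k$. Suppose that $j>s$ and $j\ge\sqrt k$. Then $p_jj=\lambda_j\ge\ell/2=6q$. Condition on $\omega_{j+1},\dots,\omega_k$, fix a coordinate $i$, and put
\[
K=K_j(W_{j,k}),\qquad D=K-K_{j-1}(W_{j,k}+\be_i).
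\]
By (K1) and (K2), $0\preceq D\preceq K$ and $\tr D=1$. Condition (K3), applied to $\omega_j$ and $\be_i$, gives
\[
K_{j-1}(W_{j-1,k})_{ii}\le K_{ii}\Big(1-\frac{\omega_j^TD\omega_j}{\omega_j^TK\omega_j}\Big).
\]
If the denominator vanishes, this follows from (K2) instead. Lemma \ref{lem:one}(c) now yields $\E\Phi_{j-1}\le(1-q/(2j))\E\Phi_j$. Consequently, for $j$ in this range,
\[
\E\Phi_j\le k\Big(\frac{j+1}{k+1}\Big)^{q/2}\le k\Big(\frac{2j}k\Big)^{q/2}.
\]
By Markov's inequality, the diagonal entries of $K_j(W_{j,k})$ are at most $e^{48}(2j/k)^{1/2}$, except with probability $ke^{-48q}=k^{-3}e^{-4b}$.

For $s<j<\sqrt k$, condition (K2) gives $K_j(W_{j,k})\preceq K_{j_0}(W_{j_0,k})$, where $j_0=\lceil\sqrt k\rceil\le2\sqrt k$. So the bound for $j_0$ implies (i) for these $j$. Summing over $j$ and $k$, we find that (i) holds for all pairs except with probability $Ce^{-4b}$.

\item[Step 2:] Choose an absolute constant $\Lambda\ge(96C_0)^2$ such that $k^{1/4}\ge48C_0(1+\ln k)$ for all $k\ge\Lambda$.

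First let $k>\Lambda j$. We claim that $\lambda_j/\theta_{j,k}\ge48\ell$. If $j\ge\sqrt k$, this follows from $\lambda_j\ge\ell/2$ and $\theta_{j,k}\le1/96$. Otherwise, it follows from $\lambda_j\ge b$ and $\theta_{j,k}\le C_0k^{-1/4}$. Property (i) does not involve $\omega_j$, and $p_j(j-2)\ge\lambda_j/2$. By Lemma \ref{lem:one}(a), the probability that (i) holds and (ii) fails is at most
\[
\exp\big(-\lambda_j/(16\theta_{j,k})\big)\le k^{-3}e^{-3b}.
\]
The sum over all such pairs is at most $Ce^{-3b}$.

For $j\le k\le\Lambda j$, a union bound over $k$ would be too costly, so we group the values of $k$. Let $w=\lceil1/p_j\rceil$, and let $k'$ be the least multiple of $w$ with $k'\ge k$. Apply (K2) with $x=\omega_{k+1},\dots,\omega_{k'}$ and then with $x=0$. This gives
\[
K_{j-2}(W_{j,k})\succeq K_{j-2-w}(W_{j,k'}).
\]
The matrix on the right does not depend on $\omega_j$, and $p_j$ times its trace lies in $[\lambda_j-4,\lambda_j]$. For a given $j$, there are at most $\Lambda\lambda_j+1$ values of $k'$. By Lemma \ref{lem:one}(a), the column $\omega_j$ meets all these matrices except with probability
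\[
C\lambda_j^9e^{-\lambda_j}\le\frac{Cb^9e^{-b}}{j\ln^2(j+2)} .
\]
This is summable over $j$. The total failure probability in Steps 1 and 2 is at most $Cb^9e^{-b}\le e^{-b/2}$, which proves \eqref{eq:event}.

\item[Step 3:] For $s<j\le k$, apply Lemma \ref{lem:one}(b) with $d=j-a$ and $\mu\ge b/2$. It gives positivity of the denominator and
\[
\E\Big[\one_{\EE_{j,k}}\frac{j-a}{j-a+1}Z_j\ \Big|\ \omega_{j+1},\dots,\omega_k\Big]\le\exp\Big(\frac C{j^2}+\frac{C\theta_{j,k}}{jb}\Big).
\]
We have $\sum_{j>s}j^{-2}\le2/b$ and $\sum_{j\le k}\theta_{j,k}/j\le C_0(2+k^{-1/4}(1+\ln k))\le C$. Integrating over $\omega_{s+1},\omega_{s+2},\dots,\omega_k$ in turn proves \eqref{eq:mean}.

The columns with $j\le s$ are standard Gaussian and do not affect $\EE_k$. Their denominators are almost surely positive. Let $a=0$. For $3\le j\le s$, Lemma \ref{lem:gauss}(a) bounds the conditional mean of $Z_j$ by $(j-1)/(j-2)$. With \eqref{eq:mean}, this gives
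\[
\E\Big[\one_{\EE_k}\prod_{3\le j\le k}Z_j\Big]\le C(k+1).
\]
By Lemma \ref{lem:gauss}(c), conditionally on the columns of higher index, $\E Z_2^{1/2}\le C$ and $\P(Z_1>x)\le Cx^{-1/2}$ for all $x>0$. The probability in \eqref{eq:tail} is therefore at most
\[
\frac{C}{t\sqrt{k+1}}\,\E\Big[\one_{\EE_k}\prod_{3\le j\le k}Z_j^{1/2}\Big],
\]
which is at most $C/t$ by Jensen's inequality.\qedhere
\end{description}
\end{proof}

\begin{theorem}[Smallest value on a chain of subspaces]\label{thm:flag}
Let $V\in\R^{n\times\rho}$ have orthonormal columns, and let $\EE_k$ be the events of Theorem \ref{thm:main} for the family in Lemma \ref{lem:families}(b). On $\EE_k$, the $k\times k$ matrix $V_k^T\Omega_k$ is almost surely invertible. Put $\Pi_k=I-\Omega_k(V_k^T\Omega_k)^{-1}V_k^T$. Fix $t>0$, an integer $h\ge1$, and a matrix $F$ with $n$ columns. The probability that $\EE_k$ occurs and one of the inequalities
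\begin{align}
\|F\Pi_k\|_F&\le t\sqrt{k+1}\,\|F(I-V_kV_k^T)\|_F,\label{eq:f1}\\
\|(V_k^T\Omega_k)^{-1}\|_F&\le t\sqrt{k+1},\label{eq:f2}\\
\|(V_k^T\Omega_k)^{-1}V_k^T[\omega_{k+1},\dots,\omega_{k+h}]\|_F&\le t\sqrt{h(k+1)}\label{eq:f3}
\end{align}
fails is at most $C/t$.
\end{theorem}

\begin{proof}
Let $P_j=K_j(W_{j,k})$. On $\EE_k$ we almost surely have $P_j\omega_j\ne0$ for all $j$. By downward induction, $P_j$ then projects onto $\range(V_k)\cap W_{j,k}^\perp$. For $j=0$ this space is trivial, so $V_k^T\Omega_k$ is invertible.

Given a matrix $F_k$ with $F_kV_k=0$ and vectors $f_1,\dots,f_k$, define
\[
F_{j-1}=F_j+\frac{(f_j-F_j\omega_j)\,\omega_j^TP_j}{\omega_j^TP_j\omega_j},\qquad j=k,\dots,1 .
\]
Induction shows that $F_jP_j=0$, that $F_j\omega_l=f_l$ for $j<l\le k$, and that $F_j=F_k$ on $\range(V_k)^\perp$. The last two properties determine $F_0$. The first one gives
\[
\|F_{j-1}\|_F^2=\|F_j\|_F^2+\frac{\|f_j-F_j\omega_j\|^2}{\omega_j^TP_j\omega_j}.
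\]
Here and below, we set $v_j=1$ whenever a previously exposed denominator has vanished.

Take $F_k=F(I-V_kV_k^T)$ and $f_j=0$. Then $F_0=F\Pi_k$, and we may assume that $F_k\ne0$. With $v_j(x)=\|F_jx\|^2/\|F_j\|_F^2$, we obtain $\|F_0\|_F^2=\|F_k\|_F^2\prod_jZ_j$. Thus the claim for \eqref{eq:f1} follows from \eqref{eq:tail}.

Next take $F_k=0\in\R^{k\times n}$ and $f_j=\be_j$. Then $F_0=(V_k^T\Omega_k)^{-1}V_k^T$, and the range of $F_j$ lies in the span of $\be_{j+1},\dots,\be_k$. With $v_j(x)=(1+\|F_jx\|^2)/(1+\|F_j\|_F^2)$, we obtain $1+\|F_0\|_F^2=\prod_jZ_j$. This gives the claim for \eqref{eq:f2}.

Finally, let $T=\|(V_k^T\Omega_k)^{-1}\|_F/\sqrt{k+1}$ on $\EE_k$, and $T=0$ elsewhere. The later columns are independent of $\Omega_k$ and $\EE_k$ and have identity covariance. By Markov's inequality given $\Omega_k$, the failure probability for \eqref{eq:f3} is at most
\[
\E\min\{1,T^2/t^2\}=\int_0^1\P(T>t\sqrt x)\,dx\le C/t.\qedhere
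\]
\end{proof}

\begin{remark}
By \eqref{eq:f2}, on $\EE_k$ the least singular value of $V_k^T\Omega_k$ falls below $\varepsilon/\sqrt k$ with probability at most $C\varepsilon$. Up to the constant, this is the behavior of a dense Gaussian matrix \cite{Edelman}.
\end{remark}

\section{Randomized matrix decompositions}\label{sec:decomp}

\subsection{Randomized SVD without a target rank}

The sparse columns nearly preserve the volume sampling error in the mean. To treat the dense columns, we need a version of \eqref{eq:HMT} in terms of that error. An analogy between Gaussian sketching and determinantal sampling was developed in \cite{DLLM} under a stable rank assumption. The following inequality needs no assumption. Its proof averages least squares solutions over random subsets, a device analyzed in \cite{LJB}.

\begin{lemma}\label{lem:dense}
Let $N\succeq0$ and $0\le d\le\rank N$. If $G$ is a standard Gaussian matrix with $d+2$ columns, then $\E\tr(N/G)\le\Theta_d(N)$.
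\end{lemma}

\begin{proof}
By rotation invariance, assume that $N$ is diagonal. For $|S|=d$, let $Y_S$ be the $(d+2)\times n$ matrix that equals $G_S^\dagger$ in the columns indexed by $S$ and is zero elsewhere. Let $Y=\sum_S\nu_SY_S/e_d(N)$. Then
\[
\tr(N/G)\le\|N^{1/2}(I-GY)\|_F^2
=\frac1{e_d(N)^2}\sum_{S,S'}\sum_i\nu_S\nu_{S'}\nu_i\big\langle\be_i^T(I-GY_S),\be_i^T(I-GY_{S'})\big\rangle .
\]
The inner product vanishes if $i\in S\cup S'$. Otherwise row $i$ of $G$ is independent of $Y_S$ and $Y_{S'}$, and the inner product has mean $1+\E\tr(Y_S^TY_{S'})$.

Only the columns in $J=S\cap S'$ contribute to this trace. For $l\in J$, the projection of column $l$ of $Y_S$ onto the row space of $G_J$ is the corresponding column of $G_J^\dagger$. The orthogonal component has mean zero given $G_J$, because it changes sign when the rows of $G$ are reflected in that row space. Also, $Y_S$ and $Y_{S'}$ are square integrable, and they are independent given $G_J$. With $h=d-|J|$, the mean of the inner product is therefore
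\[
1+\E\|G_J^\dagger\|_F^2=1+\frac{|J|}{d+1-|J|}=\frac{d+1}{h+1}.
\]
Consider a monomial $\nu_J^2\nu_{J'}$, where $J'$ is disjoint from $J$ and has size $2h+1$. It arises from $(2h+1)\binom{2h}h$ triples $(S,S',i)$. Its coefficient in the mean of the sum is thus $(d+1)\binom{2h+1}h$. This is also its coefficient in $(d+1)e_d(N)e_{d+1}(N)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:svd}
Let $A\in\R^{m\times n}$ and $N=A^TA$. Let $\Omega$ be harmonic, and let $Q_k$ be an orthonormal basis for the range of $A\Omega_k$. There is an event $\EE$ of probability at least $1-e^{-b/2}$ such that, for all $k\ge2$ and $0\le r\le k-2$,
\begin{equation}\label{eq:svd1}
\E\big[\one_\EE\|A-Q_kQ_k^TA\|_F^2\big]\le\Big(1+\frac Cb\Big)\Theta_{k-2}(N)\le\Big(1+\frac Cb\Big)\Big(1+\frac r{k-r-1}\Big)\Delta_{r+1}^2 .
\end{equation}
Without oversampling, for all $k\ge1$ and $t>0$,
\begin{equation}\label{eq:svd2}
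\P\big(\EE\cap\{\|A-Q_kQ_k^TA\|_F^2>t^2\Theta_k(N)\}\big)\le\frac Ct,\qquad\text{where }\Theta_k(N)\le(k+1)\Delta_{k+1}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=\rank A$. Apply Theorem \ref{thm:main} to the family in Lemma \ref{lem:families}(a), and let $\EE=\bigcap_k\EE_k$. Positivity of the denominators for $k=\rho$ and $a=0$ implies that $A\omega_1,\dots,A\omega_\rho$ are linearly independent. So the error vanishes almost surely on $\EE$ for all $k\ge\rho$.

Let $k<\rho$. Then $N/W_{j,k}$ has rank at least $j+1$. We apply Lemma \ref{lem:volume}(c) to this matrix, with $d=j-a$ and $x=\omega_j$, and take $v_j(x)=x^TDx$. For $a=0$ we obtain
\[
\tr(N/\Omega_k)=\Theta_0(N/W_{0,k})=\frac{\Theta_k(N)}{k+1}\prod_{j=1}^kZ_j ,
\]
and \eqref{eq:svd2} follows from \eqref{eq:tail} and \eqref{eq:GS}.

If $k\le s$, the first inequality in \eqref{eq:svd1} follows from Lemma \ref{lem:dense}. If $k>s$, condition on $\omega_{s+1},\dots,\omega_k$, which determine $\EE_k$. Lemma \ref{lem:dense} bounds the conditional mean of the squared error by
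\[
\Theta_{s-2}(N/W_{s,k})=\Theta_{k-2}(N)\prod_{s<j\le k}\frac{j-2}{j-1}Z_j ,
\]
where now $a=2$. Apply \eqref{eq:mean}. The second inequality in \eqref{eq:svd1} is \eqref{eq:GS}.
\end{proof}

\begin{remark}
An exceptional event cannot be avoided, since a sparse column is zero with positive probability. The event $\EE$ depends on $A$, but not on $k$ or $r$.
\end{remark}

\subsection{LU decomposition without pivoting}

For a square matrix $B$ and a given $k$, write $B=\left(\begin{smallmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{smallmatrix}\right)$, where $B_{11}$ is $k\times k$. Elimination without pivoting has no zero pivot exactly when all the blocks $B_{11}$ are invertible. After $k$ steps it works on the Schur complement $B_{22}-B_{21}B_{11}^{-1}B_{12}$, and its stability depends on the size of these matrices.

\begin{theorem}\label{thm:growth}
Let $A\in\R^{n\times n}$ be invertible, let $\Omega$ be harmonic, and let $B=A\Omega_n$. Let $0<\delta<1$ and $\gamma=Cn^2/\delta$. With probability at least $1-e^{-b/2}-\delta$, we have $\|\Omega_n\|_F\le\gamma$ and $\|\Omega_n^{-1}\|\le\gamma$, and for all $k\le n$,
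\[
\|B_{11}^{-1}\|\le\gamma\|A^{-1}\|,\qquad\|B_{11}^{-1}B_{12}\|\le\gamma,\qquad\|B_{22}-B_{21}B_{11}^{-1}B_{12}\|\le(1+\gamma)\|B\| .
\]
\end{theorem}

\begin{proof}
Obtain $V$ by orthonormalizing the rows of $A$ in order. The first $k$ rows of $A$ form a matrix $RV_k^T$ with $\|R^{-1}\|\le\|A^{-1}\|$. Hence
\[
B_{11}^{-1}=(V_k^T\Omega_k)^{-1}R^{-1},\qquad B_{11}^{-1}B_{12}=(V_k^T\Omega_k)^{-1}V_k^T[\omega_{k+1},\dots,\omega_n].
\]
Apply \eqref{eq:f2} and \eqref{eq:f3} with $t$ a large multiple of $n/\delta$, take a union bound over $k$, and use \eqref{eq:event}. This gives the first two inequalities, and the third follows from the second. The case $k=n$ of \eqref{eq:f2} bounds $\|\Omega_n^{-1}\|$. The bound on $\|\Omega_n\|_F$ follows from $\E\|\Omega_n\|_F^2=n^2$.
\end{proof}

The conclusion persists in the standard model of floating point arithmetic.

\begin{corollary}\label{cor:float}
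Let $n\ge2$ and suppose that the bounds of Theorem \ref{thm:growth} hold. Let the unit roundoff $\varepsilon$ satisfy $\varepsilon\|A\|\|A^{-1}\|\le(\delta/n)^C$. Form $A\Omega_n$ and eliminate without pivoting, both in floating point arithmetic. Then no pivot vanishes, and the computed factors satisfy
\[
\hat L\hat U=(A+E)\Omega_n,\qquad\|E\|\le(n/\delta)^C\varepsilon\|A\| .
\]
\end{corollary}

\begin{proof}
Let $\beta=\gamma\|A\|_F\ge\|B\|_F$. Call $H$ admissible if $\|H\|_F\le1/(2\gamma\|A^{-1}\|)$. In that case, every leading block of $\tilde B=B+H$ is invertible and $\|\tilde B_{11}^{-1}\tilde B_{12}\|\le2\gamma+1$. Hence all Schur complements of $\tilde B$ have Frobenius norm at most $8\gamma\beta$.

A change in an entry of the current Schur complement is equivalent to the same change in the corresponding entry of $B$. We collect all rounding errors in a matrix $H$ in this way. Forming the product contributes at most $Cn\varepsilon\beta$ to $\|H\|_F$. In an elimination step, rounding the multipliers amounts to a relative change of at most $\varepsilon$ in the pivot column. If $H$ is admissible before and after this change, the matrices before and after the exact update have norm at most $8\gamma\beta$. The whole step, including the rounding of the update, then adds at most $C\varepsilon\gamma\beta$ to $\|H\|_F$.

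By the assumption on $\varepsilon$, every $H$ with $\|H\|_F\le Cn\varepsilon\gamma\beta$ is admissible. So this bound holds throughout, by induction. At the end $\hat L\hat U=B+H$, and we take $E=H\Omega_n^{-1}$.
\end{proof}

With a harmonic matrix on each side, elimination also produces low rank approximations. Algorithm \ref{alg:lu} is Wedderburn's rank reduction process \cite{CFG} with these test vectors.

\begin{algorithm}[H]
\caption{LU decomposition without pivoting or a target rank}\label{alg:lu}
\textbf{Input:} $A\in\R^{m\times n}$ and the parameter $b$.\\
\textbf{Output:} $X_k=[x_1,\dots,x_k]$ and $Y_k=[y_1,\dots,y_k]$ with $A\approx X_kY_k^T$.
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$, until stopped}
\STATE Draw independent sparse-Gaussian vectors $\omega_k\in\R^n$ and $\psi_k\in\R^m$ of density $p_k$.
\STATE $x_k\gets A\omega_k-X_{k-1}(Y_{k-1}^T\omega_k)$.
\STATE $y_k\gets\big(A^T\psi_k-Y_{k-1}(X_{k-1}^T\psi_k)\big)/(\psi_k^Tx_k)$.
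\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Psi=[\psi_1,\psi_2,\dots]$ and $R_k=A-X_kY_k^T$. By induction, $R_k\Omega_k=0$ and $\Psi_k^TR_k=0$. Thus $\Psi_k^TX_k$ is lower triangular, $Y_k^T\Omega_k$ is unit upper triangular, and their product is $\Psi_k^TA\Omega_k$. The algorithm is therefore elimination without pivoting on $\Psi^TA\Omega$, and
\[
R_k=A-A\Omega_k(\Psi_k^TA\Omega_k)^{-1}\Psi_k^TA .
\]

\begin{theorem}\label{thm:lu}
Let $A$ have rank $\rho$, and let $B=\Psi_\rho^TA\Omega_\rho$. There is an event $\EE$ of probability at least $1-3e^{-b/2}$ on which Algorithm \ref{alg:lu} runs for $\rho$ steps without a zero pivot. For each $k\le\rho$ and $t\ge2$, the probability that $\EE$ occurs and one of the inequalities
\begin{align}
\|A-X_kY_k^T\|_F&\le t(k+1)\Delta_{k+1},\label{eq:lu1}\\
\sigma_i(B_{11})&\ge\frac{\sigma_i(A)}{t(k+1)}\qquad\text{for all }i\le k,\label{eq:lu2}\\
\max\{\|B_{21}B_{11}^{-1}\|_F,\|B_{11}^{-1}B_{12}\|_F\}&\le t\rho\label{eq:lu3}
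\end{align}
fails is at most $C(\ln t)/t$. In particular, for $0<\delta<1$, with probability at least $1-3e^{-b/2}-\delta$ they hold for all $k\le\rho$ together, with $t=(Ck/\delta)^2$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:flag} three times, and $\EE$ is the intersection of the three events in \eqref{eq:event}, up to a null set.

First apply it to $\Omega$, with $V$ the right singular vectors of $A$. Then $A\Omega_k$ has rank $k$ for all $k\le\rho$. Let $Q$ be obtained by orthonormalizing the columns of $A\Omega_\rho$. Next condition on $\Omega$, and apply the theorem to $\Psi$ and $Q$. Then every block
\[
B_{11}=(\Psi_k^TQ_k)(Q_k^TA\Omega_k)
\]
is invertible, so no pivot vanishes and $A^T\Psi_\rho$ has rank $\rho$. Finally condition on any $\Psi$ with this last property, and apply the theorem to $\Omega$ and the orthonormalized columns of $A^T\Psi_\rho$.

We have $R_k^T=A^T(I-\Psi_k(Q_k^T\Psi_k)^{-1}Q_k^T)$. By \eqref{eq:f1} in the first two applications,
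\[
\|(I-Q_kQ_k^T)A\|_F\le\|A\Pi_k\|_F\le T_1\sqrt{k+1}\,\Delta_{k+1},\qquad
\|R_k\|_F\le T_2\sqrt{k+1}\,\|(I-Q_kQ_k^T)A\|_F .
\]
Here $T_1$ and $T_2$ are set to zero outside the respective events, $T_1$ is a function of $\Omega$, $\P(T_1>x)\le C/x$, and $\P(T_2>x\mid\Omega)\le C/x$. Hence
\[
\P(T_1T_2>t)\le\E\min\{1,CT_1/t\}\le C(\ln t)/t ,
\]
which gives the claim for \eqref{eq:lu1}. For $i\le k$,
\[
\sigma_i(B_{11})\ge\sigma_k(\Psi_k^TQ_k)\,\sigma_i(A\Omega_k)\ge\sigma_k(\Psi_k^TQ_k)\,\sigma_i(A)\,\sigma_k(V_k^T\Omega_k).
\]
The claim for \eqref{eq:lu2} follows from \eqref{eq:f2} in the same way. The claim for \eqref{eq:lu3} follows from \eqref{eq:f3} in the last two applications, as in the proof of Theorem \ref{thm:growth}. The final assertion is a union bound over $k$.
\end{proof}

Inequalities \eqref{eq:lu1}--\eqref{eq:lu3} are the three kinds of estimates that define a strong rank revealing LU decomposition \cite{MG}. Here they hold at every step, with no search for pivots.

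\subsubsection{Computational Complexity}

Let $b$ be fixed, and let $A$ be stored both by rows and by columns. The products $A\omega_j$ and $A^T\psi_j$ take $\OO(p_j\nnz(A)+m+n)$ operations in expectation. The rest of step $j$ takes $\OO((m+n)j)$ operations. By \eqref{eq:count}, the first $k$ steps of Algorithm \ref{alg:lu} have expected cost
\[
\OO\big(\nnz(A)\log^2k+(m+n)k^2\big).
\]
The same bound covers the computation of all the bases $Q_1,\dots,Q_k$ in Theorem \ref{thm:svd}. For comparison, the bound in \cite{AA} for a rank $r$ that is known in advance is $\OO(\nnz(A)r^{2/3}\log r+(m+n)r^2\log^2r)$. In Theorem \ref{thm:growth}, forming $A\Omega_n$ takes $\OO(n^2\log^2n)$ operations in expectation.

\section{Optimality of the sparsity}\label{sec:lower}

Each result of Section \ref{sec:decomp} implies a simple rank condition. If $A$ is a permutation matrix, elimination on $A\Omega_n$ needs a prescribed set of $k$ rows of $\Omega_k$ to be linearly independent. If $A$ is the projector onto $r$ coordinates, any error bound proportional to $\Delta_{r+1}$ needs the corresponding $r$ rows of $\Omega_k$ to be linearly independent. We show that this condition alone forces the sparsity \eqref{eq:count}, even if some oversampling is allowed.

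The main tool is a form of the bicriterion concentration inequality of Alon et al.\ \cite{Alon}. We include its proof by the entropy method. Let $\E_q$ and $\P_q$ refer to a random set $S\subset\{1,\dots,n\}$ that contains each index independently with probability $q$.

\begin{lemma}\label{lem:bicriterion}
Suppose that $f(S)-f(S\cup\{i\})\in\{0,1\}$ for all $S$ and $i$. If $\eta>0$ and $0<qe^\eta<1$, then
\[
\E_qe^{-\eta f}\le\exp(-\eta\,\E_{qe^\eta}f).
\]
\end{lemma}

\begin{proof}
Let $Y=e^{-\eta f(S)}$, $Y_i=e^{-\eta f(S\setminus\{i\})}$ and $Z(q,\eta)=\E_qY$. Call $i$ pivotal if $f(S\setminus\{i\})\ne f(S\cup\{i\})$, and put $M=\sum_i\E_q[Y_i\one\{i\text{ pivotal}\}]$. Then $\partial_qZ=(e^\eta-1)M$. The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} states that
\[
\E_q[Y\ln Y]-Z\ln Z\le\sum_i\E_q\big[Y\ln(Y/Y_i)-Y+Y_i\big].
\]
The expression in the $i$th term vanishes unless $i$ is pivotal and belongs to $S$. Therefore
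\[
\eta\,\partial_\eta Z-Z\ln Z\le q(\eta e^\eta-e^\eta+1)M\le\eta q\,\partial_qZ .
\]
For $z=\eta^{-1}\ln Z$, this says that $\partial_\eta z\le q\,\partial_qz$. So $z(q_0e^{-\eta},\eta)$ is nonincreasing in $\eta$. Its limit as $\eta\to0$ is $-\E_{q_0}f$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k_*\le n$ exceed a sufficiently large absolute constant, and let $h$ be an integer with $0\le h\le\ln^2k_*$. Let $\Omega$ be a random $n\times k_*$ matrix with any distribution. Suppose that for every $r\le k_*-h$, each fixed set of $r$ rows of $\Omega_{r+h}$ is linearly independent with probability at least $1-\delta$. Then
\[
\frac{\E\nnz(\Omega)}n\ge\frac{1-\delta}2\ln^2k_*-5\ln k_*\,\ln\ln k_* .
\]
\end{theorem}

\begin{proof}
Let $\ell=\ln k_*$ and $a_j=\nnz(\omega_j)/n$. Fix $k$ with $3\ell^3<k\le k_*/\ell$. Call a realization of $\Omega$ \emph{good for $k$} if at least a fraction $1/k_*$ of the sets of $k-h$ rows of $\Omega_k$ are linearly independent. This fraction has mean at least $1-\delta$. So $\Omega$ is good for $k$ with probability at least $1-\delta-1/k_*$.

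Fix a good realization. Let $f(S)$ be $k$ minus the rank of the rows of $\Omega_k$ indexed by $S$, and let $q=k/n$. The median of $|S|$ under $\P_q$ is $k$. Given $|S|\ge k$, a uniformly chosen subset of $S$ of size $k-h$ is uniform among all sets of that size. Hence $\P_q(f\le h)\ge1/(2k_*)$. Lemma \ref{lem:bicriterion}, with $\eta=1/\ell$ and $q'=qe^{\eta}\le2/\ell$, gives
\[
\E_{q'}f\le h+\ell\ln(2k_*)\le3\ell^2 .
\]
On the other hand, $f(S)$ is at least the number of columns of $\Omega_k$ that vanish on $S$. Since $-\ln(1-q')\le(1+4/\ell)k/n$, we conclude that
\[
\sum_{j\le k}\exp\big(-(1+4/\ell)\,ka_j\big)\le3\ell^2 .
\]
Restrict this sum to the interval $J_k$ of the last $\lceil k/\ell\rceil$ indices. By Jensen's inequality, the average of $a_j$ over $J_k$ is at least $\ln(k/(3\ell^3))/((1+4/\ell)k)$. Every $j\in J_k$ satisfies $(1-1/\ell)k\le j\le k$. With $\ln_+=\max\{\ln,0\}$, we obtain
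\[
\sum_{j\in J_k}a_j\ge\Big(1-\frac5\ell\Big)\sum_{j\in J_k}\frac1j\ln_+\frac j{3\ell^3}.
\]
For $k\le3\ell^3$ this inequality is trivial.

Partition $\{1,\dots,\lfloor k_*/\ell\rfloor\}$ into intervals $J_k$, starting from the top, and take expectations. Then
\[
\frac{\E\nnz(\Omega)}n\ge\Big(1-\delta-\frac1{k_*}\Big)\Big(1-\frac5\ell\Big)\sum_{j\le k_*/\ell}\frac1j\ln_+\frac j{3\ell^3}.
\]
The last sum equals $\frac12\ln^2(k_*/(3\ell^4))+\OO(1)=\frac12\ell^2-4\ell\ln\ell+\OO(\ell)$. This proves the theorem for large $k_*$.
\end{proof}

By Theorem \ref{thm:flag}, a harmonic matrix with $b=2\ln\ln k_*$ satisfies the hypothesis with $h=0$ and $\delta=1/\ln k_*$. For this failure probability, \eqref{eq:count} and Theorem \ref{thm:lower} show that the least possible expected number of nonzero entries per row is
\[
\tfrac12\ln^2k_*+\OO(\ln k_*\,\ln\ln k_*).
\]

\section*{Conclusion}

One sequence of increasingly sparse Gaussian columns is metric conserving at every width, without oversampling. It retains the Gaussian error bound for the randomized SVD, and it replaces pivoting in the LU decomposition at nearly quadratic cost. Its first $k$ columns have $(\frac12+o(1))\ln^2k$ nonzero entries per row, which is optimal.

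The absolute constants in the proofs are large, and we have not tested the method numerically. The proofs use Gaussian nonzero entries, and we do not know whether random signs give the same guarantees for all $k$ together. The lower bound counts the entries of a single matrix, so it leaves open whether a product of sparse factors can achieve these guarantees with fewer operations.

\end{document}
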